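# Sharp Bounds on the Number of Rules of Takagi–Sugeno Fuzzy Systems with Arbitrary Continuous Fuzzy Sets, and the Role of the AND Operator

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many rules a Takagi–Sugeno fuzzy system needs, in the worst case, to approximate a function of Hölder smoothness $s$ in $r\ge2$ variables uniformly within $\varepsilon$, when the designer may use any continuous fuzzy sets. Let $n=\varepsilon^{-1/s}$. For each function we construct one rule base with $O(n^{r-1})$ rules that works for every AND operator common to all rules and every generalized defuzzifier. This order is exact for the product AND. For the Zadeh AND, and for the Łukasiewicz AND with the centroid defuzzifier, the exact order is $n^{r-1}/\log n$. No Hölder continuous AND does better if the consequent coefficients and the reciprocal of the total firing strength are polynomially bounded in $1/\varepsilon$. Without that restriction, there is a strict Lipschitz t-norm for which $2r+3$ rules approximate every continuous function, and it attains the optimal trade-off between rules and conditioning. With convex fuzzy sets the advantage of the Zadeh AND disappears, and for large $s$ it is reversed. A numerical example is given.**

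## I. Introduction

Takagi–Sugeno (TS) fuzzy systems [1] are a standard tool in control and modeling. Ying [2] proved that they are universal approximators for any continuous fuzzy sets on a uniform grid, any fuzzy logic AND and any generalized defuzzifier. He also bounded the numbers of fuzzy sets and rules, observed that his bounds are conservative, and asked how many are really needed for specific choices, notably the Zadeh and product AND. Two questions are involved. How many rules does a given accuracy cost? Does the cost depend on the AND?

For a fixed polynomial in $r$ variables, the construction in [2] uses $O(\varepsilon^{-r})$ rules. Second-order estimates on grids [3], [4] give $O(\varepsilon^{-r/2})$, and the related mixtures of experts attain $O(\varepsilon^{-r/s})$ for smoothness $s$ [5]. The necessary conditions in [6] count the extrema of the target and do not grow with the accuracy. Moser [7] showed that Sugeno controllers with a bounded number of rules are nowhere dense. Minimum and product inference were compared in [8], and the design guide [9] reports no evidence that either is better. Kolmogorov-type rule systems such as [10] reduce the number of rules by adding a second layer of inference. We keep the single layer of [1], [2].

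The closest sharp result comes from tensor approximation. Malykhin [11, Statement 4.2] proved, for integer $s$, that sums of $N$ products of univariate functions approximate the unit ball of $C^s$ with error of exact order $N^{-s/(r-1)}$. Our rule count for the product AND is an adaptation of that result and serves as the benchmark. Its upper bound relies on multiplication and does not apply to other ANDs.

In this paper the fuzzy sets may be any continuous functions with values in $[0,1]$. They need not be convex, normal or tied to a grid. With $n=\varepsilon^{-1/s}$, we prove the following for the Hölder class of order $s$.

1. A rule base with $O(n^{r-1})$ rules works for all ANDs and generalized defuzzifiers at once. Hence, up to a constant, no AND needs more rules than the product.
2. With the centroid defuzzifier, the Zadeh and Łukasiewicz ANDs need exactly the order $n^{r-1}/\log n$. For these two and the product we also find the exact order of the number of fuzzy sets.
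3. For every Hölder continuous AND, $N$ rules with condition number $K$ can suffice only if $N\log(K/\varepsilon)\ge cn^{r-1}$. Thus the Zadeh AND is optimal among these operators when $K$ is polynomial in $1/\varepsilon$.
4. One strict Lipschitz t-norm attains this trade-off for $4^r\le N\le n^{r-1}/\log n$, and is universal with $2r+3$ rules. Nowhere denseness therefore cannot hold for all t-norms.
5. With convex fuzzy sets, the Zadeh AND is never of better order than the product. For large $s$ it is worse by a power of $\varepsilon$.

Several ingredients are borrowed. Our lower bounds count sign patterns by Warren's theorem [12], as in [11], [13]. The two-dimensional case of Lemma 3 is the known bound on the blocky rank of a Boolean matrix [14], [15], a quantity related to ReLU circuits in [16]. Shifted grids go back to Kolmogorov [17], and they are combined with digit encodings for deep networks in [18]. Storing a dense family of functions in one nonlinearity is due to Maiorov and Pinkus [19].

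## II. Configuration of the Fuzzy Systems

The input is $x\in\Omega=[0,1]^r$, $r\ge2$, and $\|\cdot\|$ is the supremum norm on $\Omega$. Rule $\#m$, $1\le m\le N$, reads

IF $x_1$ is $A_{1,m}$ AND $\cdots$ AND $x_r$ is $A_{r,m}$ THEN $\ell_m(x)=a_{0,m}+a_{1,m}x_1+\cdots+a_{r,m}x_r$,

where each $A_{i,m}:[0,1]\to[0,1]$ is continuous.

An *AND operator* is any $T:[0,1]^r\to[0,1]$ such that $T(1,\dots,1)=1$, and $T(u)=0$ whenever some $u_i=0$. This includes every t-norm and every composition of t-norms. All rules of a system use the same $T$. The product, Zadeh and Łukasiewicz operators are

$$T_P(u)=\prod_i u_i,\qquad T_M(u)=\min_i u_i,\qquad T_L(u)=\Big(\sum_i u_i-r+1\Big)_+ .$$

Rule $\#m$ fires with strength $\mu_m=T(A_{1,m}(x_1),\dots,A_{r,m}(x_r))$. The generalized defuzzifier gives

$$F(x)=\frac{\sum_m\mu_m^\alpha\,\ell_m(x)}{\sum_m\mu_m^\alpha},\qquad 0<\alpha<\infty, \tag{1}$$

where the denominator must be positive on $\Omega$. The centroid defuzzifier is the case $\alpha=1$. For $T_P$ and $T_M$ the value of $\alpha$ is immaterial, since each $A$ can be replaced by $A^{1/\alpha}$.

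The *condition number* of a system is the least $K\ge1$ such that all $|a_{i,m}|\le K$ and the denominator of (1) is at least $1/K$. A family of systems with errors $\varepsilon$ is *well conditioned* if $K\le\varepsilon^{-C}$ for a fixed $C$.

Let $s>0$ and $s_0=\lceil s\rceil-1$. The class $H^s$ consists of the functions on $\Omega$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by 1, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant 1 in the maximum norm. Let $N_T(\varepsilon)$ be the least number of rules that suffices to approximate each $f\in H^s$ within $\varepsilon$. Let $S_T(\varepsilon)$ be the least sufficient number of distinct fuzzy sets per variable.

Throughout, $\varepsilon$ is small and $n=\varepsilon^{-1/s}$. The positive constants $c,C$ may depend on $r$ and $s$, and on $T$ and $\alpha$ when these are fixed. We write $a\asymp b$ for $cb\le a\le Cb$.

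## III. Sufficient Conditions on the Number of Fuzzy Sets and Rules

We proceed in two steps. We first approximate $f$ by a combination of crisp indicator functions, and then reproduce that combination with continuous fuzzy sets.

A *box* is a product $E_1\times\cdots\times E_r$ of arbitrary subsets of $[0,1]$. The dyadic cell of level $j$ containing $x$ has index $z^j(x)$, where $z^j_i=\min\{\lfloor2^jx_i\rfloor,2^j-1\}$.

**Lemma 1:** For $f\in H^s$ and an integer $J\ge0$, there is a function

$$g(x)=\sum_{j=0}^J\sum_{\nu=1}^{Q_j}c_{j\nu}\,B_{j\nu}(z^j(x))\,1_{D_{j\nu}}(x) \tag{2}$$

with $\|f-g\|\le C2^{-Js}$. Here the $B_{j\nu}$ are arrays of zeros and ones, the $D_{j\nu}$ are boxes, $|c_{j\nu}|\le C$, and $Q_j\le C(J-j+1)^{r+1}$.

*Proof:* On each cell of level $j$, let $p_j$ be the Taylor polynomial of $f$ of degree $s_0$ at the lower corner. Put $p_{-1}=0$. Then $\|f-p_j\|\le C2^{-js}$, and so $\|p_j-p_{j-1}\|\le C2^{-js}$.

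In the local coordinates $u_i=2^jx_i-z_i^j\in[0,1]$, the difference $p_j-p_{j-1}$ is a polynomial on each cell. Its coefficients are at most $C2^{-js}$, by equivalence of norms. Splitting them into positive and negative parts writes $p_j-p_{j-1}$ as a sum of boundedly many terms

$$\pm C2^{-js}\,b(z^j(x))\,u_1^{d_1}\cdots u_r^{d_r},\qquad 0\le b\le1 .$$

Replace each of the last $r+1$ factors by its first $L=\lceil(s+1)(J-j)\rceil+1$ binary digits, writing $1=0.11\ldots$. The error is at most $C2^{-js-L}\le C2^{-Js}2^{-(J-j)}$, and these errors sum to at most $C2^{-Js}$.

A digit of $b$ is an array of zeros and ones. A digit of $u_i^{d_i}$ is an indicator function of $x_i$. Multiplying out thus gives at most $CL^{r+1}$ terms of the required form at level $j$. ■

Since $J+1\le(j+1)(J-j+1)$, we have for $a\ge1$

$$\sum_{j\le J}Q_j2^{aj}\le C2^{aJ},\qquad \sum_{j\le J}Q_j\frac{2^{aj}}{j+1}\le C\frac{2^{aJ}}{J+1}. \tag{3}$$

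For the second step, fix a small $h>0$. Let $\psi$ be the continuous $4h$-periodic function that is 0 on $[0,h]$, is 1 on $[2h,3h]$, and is linear on $[h,2h]$ and on $[3h,4h]$. Within $[0,1]$, put $U_0=\{\psi>0\}$ and $U_1=\{\psi<1\}$. Each $U_k$ consists of finitely many intervals of length at most $3h$, separated by gaps of length $h$.

Let $\pi_k$ map each of these intervals to its midpoint and fix the points outside $U_k$. For $\kappa\in\{0,1\}^r$, write $\pi_\kappa x=(\pi_{\kappa_1}x_1,\dots,\pi_{\kappa_r}x_r)$. If $\omega$ is the modulus of continuity of $f$, then for any $g$

$$|g(\pi_\kappa x)-f(x)|\le\|g-f\|+\omega(3h). \tag{4}$$

None of our bounds on rules, fuzzy sets or condition numbers depends on $h$. We may therefore make $\omega(3h)$ as small as we wish.

**Lemma 2:** Let $f$ be continuous and let $g=\sum_{l=1}^Mc_l1_{R_l}$, with boxes $R_l$, satisfy $\|f-g\|<\varepsilon$. There is a rule base with $4^rM$ rules such that $\|F-f\|<\varepsilon$ for every $T$ and $\alpha$. It uses at most four fuzzy sets of $x_i$ for each distinct $i$th side of the boxes, and $K\le\max\{1,M\max_l|c_l|\}$.

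*Proof:* Put $\psi_0=\min\{1,2\psi\}$ and $\psi_1=\min\{1,2-2\psi\}$. Then $\psi_k>0$ exactly on $U_k$, and $\max\{\psi_0,\psi_1\}=1$.

Write $R_l=\prod_iE_{l,i}$. We use one rule for each $l$ and each $\kappa,\sigma\in\{0,1\}^r$. Its $i$th fuzzy set is

$$A(t)=\begin{cases}\psi_{\kappa_i}(t),&\text{if }1_{E_{l,i}}(\pi_{\kappa_i}t)=\sigma_i,\\0,&\text{otherwise.}\end{cases}$$

This is continuous, because the condition is constant on each interval of $U_{\kappa_i}$. The consequent is $Mc_l$ if $\sigma=(1,\dots,1)$, and 0 otherwise.

Given $x$, $l$ and $\kappa$, exactly one $\sigma$ meets all $r$ conditions. That rule has strength $v_\kappa=T(\psi_{\kappa_1}(x_1),\dots,\psi_{\kappa_r}(x_r))$, which is independent of $l$. The other rules have strength zero. Some $v_\kappa$ equals 1, so the denominator $M\sum_\kappa v_\kappa^\alpha$ is at least 1, and

$$F(x)=\frac{\sum_\kappa v_\kappa^\alpha\,g(\pi_\kappa x)}{\sum_\kappa v_\kappa^\alpha}.$$

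Now apply (4). ■

**Theorem 1 (Any AND Operator):** Each $f\in H^s$ has a rule base with at most $Cn^{r-1}$ rules such that $\|F-f\|\le\varepsilon$ for all $T$ and $\alpha$ simultaneously. It has another such rule base with at most $Cn$ fuzzy sets per variable. Both are well conditioned, and $C$ depends only on $r$ and $s$.

*Proof:* Apply Lemma 1 with $2^J\asymp n$, so that $\|f-g\|<\varepsilon$. Fixing $z_2,\dots,z_r$ splits a term of level $j$ in (2) into $2^{j(r-1)}$ boxes. Alternatively, fixing all of $z$ splits it into boxes with at most $2^j$ distinct sides in each variable. The two claims follow from (3) and Lemma 2. ■

The Zadeh and Łukasiewicz operators can do more, because a few of their rules can test whether integers are equal. A *block set* is a set of the form

$$\{x:\lambda_1(x_1)=\cdots=\lambda_r(x_r)\},$$

where the *labels* $\lambda_i$ are integer valued. We reserve for each variable a *dummy label* that no other variable takes. By using it, we see that the intersection of a block set with a box is a block set.

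**Lemma 3:** Every array $B:\{0,\dots,2^j-1\}^r\to\{0,1\}$ is a sum of at most $C2^{j(r-1)}/(j+1)$ indicators of block sets whose non-dummy labels lie in $\{0,\dots,2^j-1\}$.

*Proof:* Let $b=\lfloor j/2\rfloor+1$ and $q=\lceil2^j/b\rceil$. The map $G(z_2)=\lfloor z_2/b\rfloor$ divides the values of $z_2$ into $q$ groups. For each vector $d=(d_3,\dots,d_r)$ of residues modulo $2^j$, consider the matrix

$$B_d(z_1,z_2)=B(z_1,z_2,G(z_2)+d_3,\dots,G(z_2)+d_r),$$

with addition modulo $2^j$. For $r=2$ this is just $B$. Row $z_1$ of $B_d$ contains a word $W(z_1,G)\in\{0,1\}^b$ in each group $G$. We pad the last word with zeros.

Choose independent uniform words $\xi_G\in\{0,1\}^b$, and put $t=\lceil6q2^{-b}\rceil+j+b+1$. Fix $z_1$ and $w\in\{0,1\}^b$. The probability that at least $t$ groups satisfy $W(z_1,G)\oplus\xi_G=w$ is at most

$$\binom qt2^{-bt}\le(eq2^{-b}/t)^t\le2^{-t}.$$

There are $2^{j+b}<2^t$ pairs $(z_1,w)$. Hence we can fix the $\xi_G$ so that this happens for none of them.

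For each $d$, each $w$ and each $\tau\in\{1,\dots,t\}$, define labels as follows.

- $\lambda_1(z_1)$ is the $\tau$th group $G$ with $W(z_1,G)\oplus\xi_G=w$. It is the dummy label if there is no such group.
- $\lambda_2(z_2)=G(z_2)$ if the word $w\oplus\xi_{G(z_2)}$ has a 1 in position $z_2\bmod b$. It is the dummy label otherwise.
- $\lambda_i(z_i)=(z_i-d_i)\bmod2^j$ for $i\ge3$.

Given $z$, exactly one triple $(d,w,\tau)$ makes $\lambda_i(z_i)=G(z_2)$ for all $i\ne2$. For that triple, $\lambda_2(z_2)=G(z_2)$ if and only if $B(z)=1$. So the indicators sum to $B$. Their number is $2^{j(r-2)}2^bt$, and

$$2^bt\le6q+2^b(j+b+2)\le C2^j/(j+1).\qquad■$$

A continuous fuzzy set cannot jump between labels, and on its way it passes through wrong ones. The next device cancels their effect exactly.

For a function $\Theta$ and a rectangle $I=\prod_i[a_i,b_i]$, let $V_\Theta(I)$ be the mixed difference of $\Theta$ over $I$. This is the sum of $\Theta$ over the $2^r$ vertices, with a factor $-1$ for each lower endpoint used. It is additive under subdivision of $I$. It vanishes if some $a_i=b_i$, and also if on $I$ the function $\Theta$ is affine or independent of one variable. Every AND operator has $V_T([0,1]^r)=1$.

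Fix an AND operator $T_0$. Put $I_0(t)=[0,\psi(t)]$ and $I_1(t)=[\psi(t),1]$, and define the linear map

$$\tilde g(x)=\sum_\kappa w_\kappa(x)\,g(\pi_\kappa x),\qquad w_\kappa(x)=V_{T_0}\Big(\prod_iI_{\kappa_i}(x_i)\Big). \tag{5}$$

These $2^r$ rectangles subdivide the unit cube, so $\sum_\kappa w_\kappa=1$. Also $|w_\kappa|\le2^r$. By (4),

$$\|\tilde g-f\|\le4^r\big(\|g-f\|+\omega(3h)\big). \tag{6}$$

**Lemma 4:** Let $L(x)=(L_1(x_1),\dots,L_r(x_r))$, where each $L_i$ takes finitely many values. Let $\Theta$ be defined on $\prod_i[\min L_i,\max L_i+1]$, and suppose that

$$V_\Theta(L(x)+I)=g(x)\,V_{T_0}(I) \tag{7}$$

for all $x\in\Omega$ and all rectangles $I\subset[0,1]^r$. Then $\tilde g$ is a sum of $4^r$ functions $\pm\Theta(y_1(x_1),\dots,y_r(x_r))$, with each $y_i$ continuous and valued in $[\min L_i,\max L_i+1]$.

*Proof:* The function $L_i\circ\pi_k$ is constant on each interval of $U_k$. Extend it from $U_k$ to a continuous function $L_{i,k}$, linearly across interior gaps and by a constant across a gap at an end. Then

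$$V_\Theta\Big(\prod_i\big(L_{i,\kappa_i}(x_i)+I_{\kappa_i}(x_i)\big)\Big)=w_\kappa(x)\,g(\pi_\kappa x).$$

Indeed, if $x_i\in U_{\kappa_i}$ for all $i$, this is (7) at the point $\pi_\kappa x$. Otherwise some $I_{\kappa_i}(x_i)$ is a single point, and both sides vanish. Expand the left side over the vertices and sum over $\kappa$. ■

**Theorem 2 (Zadeh and Łukasiewicz AND):** Let $T=T_M$, or let $T=T_L$ and $\alpha=1$. Each $f\in H^s$ is approximated within $\varepsilon$ by a well conditioned system with at most $Cn^{r-1}/\log n$ rules.

*Proof:* We may take $\alpha=1$. Put $T_0=T$. By Lemmas 1 and 3, together with (3) and (6), there is $g=\sum_{l=1}^Mc_l1_{R_l}$ with

$$M\le Cn^{r-1}/\log n,\qquad |c_l|\le C,\qquad \|\tilde g-f\|\le\varepsilon/2 .$$

Here the $R_l$ are block sets with labels in $\{0,\dots,\Lambda-1\}$, and $\Lambda\le Cn$. Let $\Theta$ be the formula for $T$, extended to $\mathbb R^r$. We verify (7) for the indicator of a block set.

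For $T_M$, take $L_i=\lambda_i$. If all labels equal $\lambda$, then $\Theta(L+u)=\lambda+T_M(u)$. Otherwise $\Theta$ is independent, on $L+[0,1]^r$, of a variable with the largest label.

For $T_L$, take $L_i=r\Lambda^{i-2}\lambda_i$ for $i\ge2$, and $L_1=-r\lambda_1\sum_{i\ge2}\Lambda^{i-2}$. Then

$$\sum_iL_i=r\sum_{i\ge2}\Lambda^{i-2}(\lambda_i-\lambda_1).$$

Since $|\lambda_i-\lambda_1|<\Lambda$, this vanishes exactly when all labels agree, and then $\Theta(L+u)=T_L(u)$. Otherwise $|\sum_iL_i|\ge r$, and $\Theta$ is affine on $L+[0,1]^r$.

Lemma 4 now gives $\tilde g=\sum_{m=1}^{N}e_m\Theta(y_m(x))$, with $N=4^rM$ and $|e_m|\le C$. The coordinates $y_{i,m}$ are continuous and bounded by some $Y\le Cn^r$, and they are nonnegative for $T_M$. In both cases $0\le\Theta(y_m)\le rY$.

Put $\beta=0$ for $T_M$ and $\beta=1-1/r$ for $T_L$. Define

$$\eta=\frac{\varepsilon}{4Nr(Y+1)},\qquad A_{i,m}=\beta+\eta\,(y_{i,m}-\beta).$$

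These functions take values in $[0,1]$, and $\mu_m=\eta\,\Theta(y_m)$. Give Rule $\#m$ the consequent $e_m/\eta$. Add one rule with all fuzzy sets identically 1 and consequent 0. Then

$$F=\frac{\tilde g}{1+\eta\sum_m\Theta(y_m)} .$$

Since $\|\tilde g\|\le2$, we get $\|F-\tilde g\|\le\varepsilon/2$. Finally, $K\le C/\eta\le\varepsilon^{-C}$. ■

## IV. Necessary Conditions and the Exact Orders

Call $T$ *piecewise rational* if there are finitely many polynomials such that, wherever their signs are fixed, $T$ is a fixed ratio of polynomials with positive denominator. The Zadeh, product, Łukasiewicz, drastic, Einstein and Hamacher operators are of this kind.

**Theorem 3 (Necessary Conditions):** Suppose every $f\in H^s$ is approximated within $\varepsilon$ by a system with at most $N$ rules, at most $S$ fuzzy sets per variable, and condition number at most $K$. Any of these three bounds may be infinite.

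1. If $T=T_P$, then $N\ge cn^{r-1}$ and $S\ge cn$.
2. If $T$ is piecewise rational and $\alpha=1$, then $N\ge cn^{r-1}/\log n$.
3. If $T$ is $T_M$ or $T_L$ and $\alpha=1$, then $S\ge c\min\{n,\,n^{r-1}/\log n\}$.
4. If $T$ is Hölder continuous, then $N\log(K/\varepsilon)\ge cn^{r-1}$.
5. If $T$ is real analytic near $[0,1]^r$ and $\alpha=1$, then $N\log\log(K/\varepsilon)\ge cn^{r-1}$.

*Proof:* Let $\varphi$ be smooth, supported inside the unit cube, and equal to 1 at its center. For a small $c_0$, every integer $q\ge1$ and all signs $\sigma_z$, the function

$$c_0q^{-s}\sum_{z\in\{0,\dots,q-1\}^r}\sigma_z\,\varphi(qx-z)$$

belongs to $H^s$. Choose $q\asymp n$ with $c_0q^{-s}\ge2\varepsilon$. Then the numerators $P$ in (1) realize all $2^{q^r}$ sign patterns on the grid of cell centers. Moreover, they do so with $|P|\ge\varepsilon/K$ on the grid.

On the grid, $P$ is determined by the sampled membership values and the consequent coefficients. These are $p\le CNq$ real parameters. Alternatively, after merging terms with the same antecedent, they are $p\le rSq+(r+1)S^r$ parameters. We may assume $N\le q^r$ when bounding $N$, and $S\le q$ when bounding $S$.

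Warren's theorem [12] states that $Z\ge p$ real polynomials of degree at most $D$ in $p$ variables have at most $(4eDZ/p)^p$ sign patterns without zeros. Perturbing each polynomial by $\pm\delta$ shows that, for any $Z$, there are at most $(8eDZ)^p$ patterns with zeros allowed.

We claim that if all $2^{q^r}$ patterns arise from $U$ families of $q^r$ polynomials, of degree at most $D$ in $p$ variables, then

$$\log_2U+p\log_2(2D)\ge q^r/22. \tag{8}$$

This is clear if $p\ge q^r$ or $U\ge2^{q^r/2}$. Otherwise $y=q^r/p$ satisfies $2^{y/2}\le4eDy\le16eD\,2^{y/4}$, and so $y\le22\log_2(2D)$.

*Part 1.* Take $\alpha=1$, $U=1$ and $D=r+1$. Then (8) gives $Nq\ge cq^r$ and $Sq+S^r\ge cq^r$.

*Part 2.* The piece of $T$ used by each rule at each grid point is determined by the signs of at most $CNq^r$ polynomials of bounded degree. So there are $U\le(CNq^r)^p$ possibilities. For each of them, clearing the positive denominators turns the grid values of $P$ into polynomials of degree at most $CN$. Now (8) gives $Nq\log q\ge cq^r$.

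*Part 3.* The pieces are determined by the signs of at most $CS^rq^r$ affine functions of the $rSq$ membership values. Hence $\log U\le CSq\log q$, and $D=2$. Now (8) gives $Sq\log q+S^r\ge cq^r$.

*Part 4.* The function $T^\alpha$ is $\theta$-Hölder for some $\theta\in(0,1]$. Rounding all parameters down to multiples of $\eta$ changes $P$ on the grid by at most $CNK\eta^\theta$. With $\eta=(c\varepsilon/(NK^2))^{1/\theta}$, no sign changes. Hence $2^{q^r}\le(CK/\eta)^{CNq}$. The claim follows because $\log N\le C\log(1/\varepsilon)$.

*Part 5.* The Chebyshev expansion of a function analytic near a cube converges geometrically. So $T$ is within $\varepsilon/(2(r+1)NK^2)$ of a polynomial of degree at most $C\log(K/\varepsilon)$. Substituting this polynomial for $T$ changes no sign. Apply (8) with $U=1$. ■

Combining Theorems 1–3, and noting that $S_T\le N_T$, we obtain the exact orders. They hold with no restriction on the size of the parameters.

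**Theorem 4 (Exact Orders):** For all $r\ge2$ and $s>0$, with arbitrary continuous fuzzy sets, the following orders are exact up to constant factors.

| AND operator | $N_T(\varepsilon)$ | $S_T(\varepsilon)$, $r=2$ | $S_T(\varepsilon)$, $r\ge3$ |
|---|---|---|---|
| Product, any $\alpha$ | $n^{r-1}$ | $n$ | $n$ |
| Zadeh, any $\alpha$ | $n^{r-1}/\log n$ | $n/\log n$ | $n$ |
| Łukasiewicz, $\alpha=1$ | $n^{r-1}/\log n$ | $n/\log n$ | $n$ |

The fuzzy sets in Theorem 2 oscillate. Designers often prefer *convex* fuzzy sets, whose membership functions are first nondecreasing and then nonincreasing. This restriction changes the comparison.

**Theorem 5 (Convex Fuzzy Sets):** Suppose only convex fuzzy sets are allowed.

1. With $T_P$, $Cn^{r-1}$ rules still suffice for $H^s$. Each polynomial needs a number of rules independent of $\varepsilon$.
2. With $T_M$, at least $cn^{r-1}$ rules are needed for $H^s$.
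3. There are a polynomial $f_0(x_1,x_2)$ and an integer $d\ge1$, both independent of $r$ and $s$, such that $f_0$ needs at least $c\varepsilon^{-1/d}$ rules with $T_M$.

In particular, for $s>d(r-1)$ the Zadeh AND needs more rules on $H^s$ than the product, by a power of $1/\varepsilon$.

*Proof:* We may take $\alpha=1$, since powers preserve convexity of fuzzy sets.

*Part 1.* Take the combination $g$ of $Cn^{r-1}$ boxes from the proof of Theorem 1, with error $c\varepsilon$, and take $T_0=T_P$. Then $w_\kappa=\prod_i|I_{\kappa_i}(x_i)|$. Hence $\tilde g$ is a combination of $Cn^{r-1}$ products of univariate Lipschitz functions. Each factor is a difference of two nonnegative increasing continuous functions. After multiplying out, we scale the factors down, scale the consequents up and add a rule of strength 1, as in Theorem 2. The same scaling applies to the monomials of a polynomial.

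*Part 2.* The $rq$ sampled membership values of a rule form $2r$ monotone runs. A sorted list obtained by merging these runs is specified by $r$ break points and a word of length $rq$ in $2r$ letters. There are at most $C^q$ such lists, and each identifies a minimal argument at every grid point. Apply (8) with $U\le C^{Nq}$ and $D=2$.

*Part 3.* The 49 rational functions

$$\frac{a_i+ja_i'+b_j+ib_j'}{u_i+v_j},\qquad0\le i,j\le6, \tag{9}$$

involve only 42 indeterminates. They therefore satisfy a nontrivial polynomial relation $\Pi=0$.

By interpolation, choose a polynomial $f_0$ for which $\Pi\big((f_0(x_1+i\delta,x_2+j\delta))_{i,j}\big)$ is not identically zero in $(x_1,x_2,\delta)$. Factor out the largest power of $\delta$. We obtain an integer $d\ge1$ and a small square $\Sigma\subset[0,1]^2$ such that this expression has modulus at least $c\delta^d$ for every such $7\times7$ grid in $\Sigma$.

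Now fix $x_3,\dots,x_r$. Each rule has strength $\min\{A(x_1),B(x_2)\}$ with convex fuzzy sets $A,B$. Divide $\Sigma$ into $q^2$ equal cells, where $q=10N+1$. Call a cell *mixed* for a rule if $A(x_1)-B(x_2)$ takes both signs on it.

The two lines through the modes of $A$ and $B$ cut at most $2q$ cells. In each of the four quadrants that they bound, $A-B$ is monotone in each variable. Hence, in a suitable diagonal direction, each diagonal of cells in that quadrant contains at most one mixed cell. A rule thus has at most $10q$ mixed cells, and some cell is mixed for no rule.

On that cell each $\mu_m$ depends on only one variable. So the values of $F$ on the $7\times7$ grid spanning the cell have the form (9), and they satisfy $\Pi=0$. Since $\Pi$ is Lipschitz on bounded sets, $\|F-f_0\|\le\varepsilon$ forces $c\delta^d\le C\varepsilon$, where $\delta\asymp1/N$.

The last assertion of the theorem follows because a multiple of $f_0$ lies in $H^s$. ■

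## V. A T-Norm That Trades Rules for Conditioning

Part 4 of Theorem 3 leaves room for fewer rules if $K$ is very large. We now show that one t-norm uses all of this room. Call a function *additive* if it has the form $\sum_iv_i(x_i)$.

**Theorem 6 (Optimal Trade-Off):** For given $r$ and $s$, there is a strict, Lipschitz continuous t-norm $T^*$ with the following properties under the centroid defuzzifier.

1. Systems with $2r+3$ rules approximate every continuous function on $\Omega$ uniformly to any accuracy.
2. For each $N\ge4^r$, every $f\in H^s$ is approximated within $\varepsilon$ by a system with at most $N$ rules and $\log K\le C(n^{r-1}/N+\log n)$.

Hence, for $4^r\le N\le n^{r-1}/\log n$, the least value of $\log(K/\varepsilon)$ that suffices for $H^s$ has exact order $n^{r-1}/N$.

*Proof:* Let $\gamma_\nu$, $\nu\ge2$, be 1-Lipschitz functions on $[0,1]$ that vanish at both ends. They are specified below, independently of $f$, and those left unspecified are zero. Put $t_\nu=1/(\nu+1)$ and $d_\nu=1/\nu-t_\nu$. Define $\chi(0)=1$ and

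$$\chi(t)=\begin{cases}1-\frac t2+\frac{d_\nu}4\gamma_\nu\!\left(\frac{t-t_\nu}{d_\nu}\right),&t_\nu\le t\le1/\nu,\\[2pt]1-\frac t2,&\frac12\le t\le1,\\[2pt]\frac12e^{1-t},&1\le t\le\infty.\end{cases}$$

On $[0,1]$ the slopes of $\chi$ lie in $[-\frac34,-\frac14]$. Thus $\chi$ is a decreasing bijection from $[0,\infty]$ onto $[0,1]$, and

$$T^*(u)=\chi\Big(\sum_i\chi^{-1}(u_i)\Big)$$

is a strict t-norm. For $a\ge0$ we have $|\chi'(t+a)|\le3|\chi'(t)|$ almost everywhere, so $T^*$ is 3-Lipschitz in each argument.

A continuous additive $\Phi\ge0$ can be written with all $v_i\ge0$. Then $\chi(\Phi)$ is the strength of the rule with fuzzy sets $\chi(v_i)$.

*Part 1.* For odd $\nu$, let $\gamma_\nu$ run through all admissible polygonal functions with rational vertices, each infinitely often.

Kolmogorov's theorem [17] gives $f=\sum_{k=0}^{2r}g_k(\Phi_k)$, with continuous $g_k$ and continuous additive $\Phi_k$. Affine changes place the ranges of the $\Phi_k$ disjointly inside $(0,1)$. The $g_k$ can then be merged into one continuous function vanishing at 0 and 1. So $f$ is arbitrarily close to a function $G=a\sum_k\gamma(\Phi_k)$, where $a\in\mathbb R$ and $\gamma=\gamma_\nu$ for infinitely many $\nu$.

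Let $\bar\Phi$ be the mean of the $\Phi_k$. Use the $2r+3$ rules with strengths

$$\mu_k=\chi(t_\nu+d_\nu\Phi_k),\qquad\mu_*=\chi(\tfrac12+d_\nu\bar\Phi),\qquad1 .$$

They satisfy

$$\sum_k\mu_k-(2r+1)\mu_*-(2r+1)\Big(\frac14-\frac{t_\nu}2\Big)=\frac{d_\nu}4\sum_k\gamma(\Phi_k).$$

Constant consequents can therefore make the numerator of (1) equal to $(2r+\frac{11}4)G$. The denominator tends uniformly to $2r+\frac{11}4$ as $\nu\to\infty$, so $F\to G$ uniformly.

*Part 2.* We may assume that $1/\varepsilon$ is an integer. Put

$$\rho=\min\{\lfloor(N/4^r)^{1/(r-1)}\rfloor,\lfloor n\rfloor\},\qquad\delta=4^{-r-2}\varepsilon .$$

Partition the cube of $(x_2,\dots,x_r)$ into $\rho^{r-1}$ equal subcubes. For fixed $x_1$, restrict $f$ to a subcube and rescale to $[0,1]^{r-1}$. The result is a Taylor polynomial with bounded coefficients plus $C\rho^{-s}$ times a member of $H^s$ in $r-1$ variables.

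The latter class has a uniform $\zeta$-net of size at most $\exp(C\zeta^{-(r-1)/s})$ for $0<\zeta\le1$ [20]. Hence all these restrictions have a common $\delta$-net $\mathcal G$, with values in $[-1,1]$, such that

$$\log|\mathcal G|\le C\big((n/\rho)^{r-1}+\log n\big).$$

Choose a grid in $[0,1]^{r-1}$ with $W\le\varepsilon^{-C}$ points per axis, so that rounding to it changes each restriction by at most $\delta$. Tabulate the members of $\mathcal G$ on this grid. Give each axis one more index, meaning "outside the subcube," at which the table is zero. List the entries in mixed-radix order as $\tau_0,\dots,\tau_{Z-1}$, where $Z=|\mathcal G|(W+1)^{r-1}$. This table depends only on $(\varepsilon,\rho)$.

For the $l$th subcube, $x_1$ selects a member of $\mathcal G$, and each other $x_i$ selects an index on its axis. The resulting address $a_l(x)\in\{0,\dots,Z-1\}$ is additive. The function $g(x)=\sum_l\tau_{a_l(x)}$ satisfies $\|g-f\|\le2\delta$.

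Put $Z'=(r+1)Z$ and

$$\phi(t)=\sum_{a=0}^{Z-1}\tau_a\big(1-|t-(r+1)a-r|\big)_+ .$$

This function is 1-Lipschitz and vanishes at 0 and $Z'$. Set $\gamma_\nu(u)=\phi(Z'u)/Z'$ for the even index $\nu=8((1/\varepsilon+\rho)^2+\rho)$. Distinct pairs $(\varepsilon,\rho)$ have distinct indices, and $8/\varepsilon\le\nu\le\varepsilon^{-C}$.

For $0\le\sum_iy_i\le Z'$, the function

$$\Theta(y)=\frac{4Z'}{d_\nu}\,\chi\Big(t_\nu+\frac{d_\nu}{Z'}\sum_iy_i\Big)$$

equals $\phi(\sum_iy_i)$ plus an affine function. Also, $\phi((r+1)a+\sum_iu_i)=\tau_aT_L(u)$ for $u\in[0,1]^r$. So (7) holds for $\tau_{a_l(x)}$, with $T_0=T_L$ and with $L_i$ equal to $r+1$ times the $i$th summand of $a_l$. The functions supplied by Lemma 4 satisfy $0\le\sum_iy_i\le(r+1)(Z-1)+r<Z'$.

It follows that $\tilde g=(4Z'/d_\nu)\sum_m\pm\mu_m$, with $N'=4^r\rho^{r-1}\le N$ rules whose strengths lie in $[1-1/\nu,1]$. With the consequents $\pm4Z'N'/d_\nu$, the output is $F=\tilde g\,N'/\sum_m\mu_m$.

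By (6), $\|\tilde g-f\|\le\varepsilon/2$ for small $h$. Also $\|F-\tilde g\|\le2/(\nu-1)\le\varepsilon/2$. Finally, $K=4Z'N'/d_\nu$ obeys the stated bound. The matching lower bound is Part 4 of Theorem 3. ■

## VI. Discussion

The results have a common explanation. Specifying a member of $H^s$ within $\varepsilon$ takes about $n^r$ bits, and at that resolution a rule contains about $n$ membership values. The AND operator decides how many bits can be recovered from each value. The product recovers a bounded number, however precisely the values are stored. The Zadeh and Łukasiewicz operators recover about $\log n$. The t-norm $T^*$ recovers as many as the conditioning permits.

All our upper bounds use constant consequents, while all our lower bounds allow linear ones. In the setting of Theorem 4, linear consequents therefore do not change the order.

Few extrema do not guarantee few rules. For $s\ge1$ and $f\in H^s$, the function $\frac1{2r}\sum_ix_i+\frac1{4r}f$ lies in $H^s$ and is strictly increasing in every variable. A change of consequents turns an $\varepsilon$-approximation of it into a $4r\varepsilon$-approximation of $f$. So the orders in Theorem 4 hold even for monotone targets.

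Our bounds are worst-case orders with $r$ and $s$ fixed, and the constants have not been optimized. The lower bounds apply to triangular, trapezoidal and Gaussian fuzzy sets, but we do not claim that they are sharp for those shapes. The exact order is also not determined for every t-norm. For the Einstein AND with the centroid defuzzifier, it lies between $n^{r-1}/\log n$ and $n^{r-1}$, and it is at least $n^{r-1}/\log\log n$ for well conditioned systems.

## VII. Numerical Example

*Example:* How many rules suffice for $f=e^{x_1+x_2}$ on $[-0.5,0.5]^2$, the test function of [2], if one rule base must work for every $T$ and $\alpha$?

*Solution:* Divide $[e^{-1/2},e^{1/2}]$ into $2^b$ equal intervals, and let $u(t)$ be the midpoint of the one containing $e^t$. Then $u$ is a linear combination of the constant 1 and $b$ binary digits. Hence $u(x_1)u(x_2)$ is a combination of $(b+1)^2$ box indicators. It differs from $f$ by at most

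$$2e^{1/2}(e^{1/2}-e^{-1/2})\,2^{-b-1}=(e-1)2^{-b}.$$

Lemma 2 gives $16(b+1)^2$ rules and at most $4(b+1)$ fuzzy sets per variable.

| $\varepsilon$ | $b$ | Sets | Rules | Sets in [2] | Rules in [2] |
|---|---|---|---|---|---|
| $0.2$ | 4 | 20 | 400 | 309 | 95 481 |
| $0.1$ | 5 | 24 | 576 | 809 | 654 481 |
| $10^{-6}$ | 21 | 88 | 7744 | not given | not given |

The two guarantees differ. The figures in [2] hold for all membership shapes on a uniform grid and allow the AND to vary between rules. Ours use designed fuzzy sets and an arbitrary AND common to all rules.

## VIII. Conclusions

For TS systems with arbitrary continuous fuzzy sets and the centroid defuzzifier, we have found the exact worst-case orders of the numbers of rules and fuzzy sets on Hölder classes under the product, Zadeh and Łukasiewicz ANDs. Universal approximation holds for every AND operator, but its cost depends on the operator. The product has the largest possible order of rules, $\varepsilon^{-(r-1)/s}$. The Zadeh AND saves a factor $\log(1/\varepsilon)$, which is the most that any Hölder continuous AND can save in well conditioned systems, and it needs nonconvex fuzzy sets to do so. If conditioning is unrestricted, a suitable strict t-norm needs only $2r+3$ rules.

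## References

[1] T. Takagi and M. Sugeno, "Fuzzy identification of systems and its applications to modeling and control," *IEEE Trans. Syst., Man, Cybern.*, vol. 15, pp. 116–132, 1985.

[2] H. Ying, "Sufficient conditions on uniform approximation of multivariate functions by general Takagi–Sugeno fuzzy systems with linear rule consequent," *IEEE Trans. Syst., Man, Cybern. A*, vol. 28, pp. 515–520, 1998.

[3] X.-J. Zeng and M. G. Singh, "Approximation accuracy analysis of fuzzy systems as function approximators," *IEEE Trans. Fuzzy Syst.*, vol. 4, pp. 44–63, 1996.

[4] K. Zeng, N.-Y. Zhang, and W.-L. Xu, "A comparative study on sufficient conditions for Takagi–Sugeno fuzzy systems as universal approximators," *IEEE Trans. Fuzzy Syst.*, vol. 8, pp. 773–780, 2000.

[5] A. J. Zeevi, R. Meir, and V. Maiorov, "Error bounds for functional approximation and estimation using mixtures of experts," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1010–1025, 1998.

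[6] H. Ying, Y.-S. Ding, S.-K. Li, and S.-H. Shao, "Comparison of necessary conditions for typical Takagi–Sugeno and Mamdani fuzzy systems as universal approximators," *IEEE Trans. Syst., Man, Cybern. A*, vol. 29, pp. 508–514, 1999.

[7] B. Moser, "Sugeno controllers with a bounded number of rules are nowhere dense," *Fuzzy Sets Syst.*, vol. 104, pp. 269–277, 1999.

[8] X.-J. Zeng and M. G. Singh, "Approximation properties of fuzzy systems generated by the min inference," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, pp. 187–193, 1996.

[9] D. Wu and J. M. Mendel, "Recommendations on designing practical interval type-2 fuzzy systems," arXiv:1907.01697, 2019.

[10] H. Shiraishi, H. Ishibuchi, and M. Nakata, "Kolmogorov–Arnold classifier systems as universal approximators," arXiv:2609.37958, 2026.

[11] Y. Malykhin, "Matrix and tensor rigidity and $L_p$-approximation," arXiv:2010.14801, 2020.

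[12] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[13] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *Proc. 26th IEEE Symp. Foundations of Computer Science*, 1985, pp. 277–280.

[14] P. Pudlák and V. Rödl, "Some combinatorial-algebraic problems from complexity theory," *Discrete Math.*, vol. 136, pp. 253–279, 1994.

[15] D. Avraham and A. Yehudayoff, "On blocky ranks of matrices," *Comput. Complexity*, vol. 33, 2024.

[16] L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley, and A. Shraibman, "Spiky rank and its applications to rigidity and circuits," arXiv:2602.23503, 2026.

[17] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, vol. 114, pp. 953–956, 1957.

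[18] D. Yarotsky and A. Zhevnerchuk, "The phase diagram of approximation rates for deep neural networks," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[19] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, pp. 81–91, 1999.

[20] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, pp. 3–86, 1959.
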